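\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Uniform thresholds in large random networks:\\ cascades driven by a Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Como, Rossi and Fagnani showed that the Linear Threshold Model (LTM) on a large directed configuration model follows a one-dimensional recursion. For uniformly distributed thresholds that recursion is the identity, so it says neither where the cascade ends nor where the network has equilibria. We answer both questions for the non-progressive LTM on directed configuration models with bounded degrees and out-degrees at least two. With independent uniform thresholds, a network of size $n$ asymptotically determines a single Brownian bridge $B$. The set of adoption fractions of its exact equilibria converges to the zero set of $B$. If the initial states are fixed in advance, with a fraction $\xi\in(0,1)$ of the links pointing to adopters, then the fraction of adopters follows the equation $\dot x=B(x)$ on an explicit time scale of order $\sqrt n$, uniformly over all times $t\ge1$. Consequently, in the limit, the odds of adoption are eventually multiplied or divided, with equal probability, by an arcsine variable. The mean long-run fraction of adopters tends to $(1+\sqrt\xi-\sqrt{1-\xi})/2$, whatever the degrees. For exactly equidistributed thresholds, the limits of the equilibria and of the dynamics hold with another explicit Gaussian process in place of $B$.
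\end{abstract}

\section{Introduction}

In Granovetter's Linear Threshold Model (LTM) \cite{G}, each of $n$ agents is in state $0$ or $1$, and those in state $1$ are called adopters. Agent $i$ is an adopter at time $t+1$ exactly when the fraction of adopters among the agents she observes at time $t$ is at least her threshold $\Theta_i$. Thresholds are fixed once and for all, and agents may switch in both directions.

Como, Rossi and Fagnani \cite{CRF} studied this dynamics on the directed configuration model. They proved that the fraction $z(t)$ of adopters is close to the output $y(t)$ of a recursion
\begin{equation}\label{rec}
x(t+1)=\phi(x(t)),\qquad y(t+1)=\psi(x(t)),\qquad x(0)=\xi .
\end{equation}
Here $\xi$ is the initial fraction of links pointing to adopters. The functions $\phi$ and $\psi$ are mixtures of the binomial tails $\varphi_{k,r}(x)=\P(\mathrm{Bin}(k,x)\ge r)$ over the out-degrees $k$ and the integer thresholds $r=\lceil\Theta k\rceil$. Their error bound is effective up to a small multiple of $\log n$ steps. The predicted outcome of the cascade is read from the fixed points of $\phi$ and the sign of $\phi(\xi)-\xi$.

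This prediction degenerates for the best-known population of all, that of uniform thresholds, which is Granovetter's leading example and the standard choice in influence maximization \cite{KKT}. Since $\frac1k\sum_{r=1}^k\varphi_{k,r}(x)=x$, both $\phi$ and $\psi$ are then the identity, for all positive out-degrees. Does the network really have equilibria at every level of adoption? Does $z(t)$ really stay at $\xi$, and if not, where does it go?

In a fully mixed population the answer is easy to guess. There $z(t+1)=\hat F(z(t))$, where $\hat F$ is the empirical distribution function of the thresholds, and $\hat F(x)\approx x+B(x)/\sqrt n$ for a Brownian bridge $B$. On a sparse network there is no such identity. The next fraction of adopters depends on who the adopters are, and the time $\sqrt n$ lies far beyond the range in which neighborhoods look like trees.

We prove that the fully mixed picture nevertheless holds. Suppose that the degrees are bounded, the out-degrees are at least two, the thresholds are independent and uniform, and the initial states are fixed in advance with $0<\xi<1$. Let $\delta_i$ be the in-degree of agent $i$ and put
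\[
\tau_n=\frac{\sum_i\delta_i}{\sqrt{\sum_i\delta_i(\delta_i-1)}} .
\]
Then the adoption fractions of the equilibria converge to the zero set of a Brownian bridge $B$. Moreover, in units of time $\tau_n$, the fraction $z(t)$ solves $\dot x=B(x)$ for the same bridge, up to the first zero it meets, and remains there forever. The limiting law of the long-run outcome does not depend on the degrees, and it favors the initial minority. For instance, $\xi=0.01$ gives a mean long-run fraction of about $0.053$.

These results should be set against several lines of work. For the progressive model, in which adoption is permanent, there are laws of large numbers \cite{L} and central limit theorems \cite{ABC} on random networks. Kempe, Kleinberg and Tardos \cite{KKT} treat the non-progressive model by redrawing the uniform thresholds at every step. Chan and Ning \cite{CN} keep them fixed, as we do, and represent one-agent marginals on acyclic networks by a random walk. Our Lemma~\ref{lem:walk} is a one-sided, many-agent version of their idea for networks with cycles. On trees, minimax recursions whose mean-field map is the identity appear in Pemantle and Ward \cite{PW} and in Martin and Stasi\'nski \cite{MS}. The latter prove endogeny by comparing two copies of the recursion, and our inequality \eqref{typ-b} is a finite-network counterpart of that comparison. Fixed points of random Boolean networks have been counted through their overlaps by Samuelsson and Troein \cite{ST} and by Marcus, Turner, Bunin and Derrida \cite{MTBD}. Lemma~\ref{lem:count} extends this kind of count to monotone trajectories, by an exploration coding in the spirit of those used for random mappings \cite{AP}. The sensitivity of fully mixed populations to threshold fluctuations is discussed in \cite{G,ME}. We know of no earlier scaling limit for the dynamics or the equilibria of the non-progressive LTM with fixed uniform thresholds on sparse random networks.

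Our contributions are thus (a) the joint limit of the equilibria and of the dynamics at all times, with the law of the long-run outcome (Theorem~\ref{thm:main}), and (b) the corresponding limit for the ensemble of \cite{CRF} with exactly equidistributed thresholds (Theorem~\ref{thm:exact}). The second result shows that the motion is not just an effect of sampling errors in the threshold statistics.

Section~\ref{sec:model} defines the model and a version with pinned agents. Section~\ref{sec:ode} introduces the limit equation and finds its long-run behavior. Section~\ref{sec:approx} proves the approximation results.

\medskip\noindent\textbf{Notational conventions.}
A configuration is identified with its set of adopters $y\subseteq\mc V=\{1,\dots,n\}$. We write $\#y$ for its cardinality, $|y|=\sum_{i\in y}\delta_i$ for its \emph{weight}, and $x(y)=|y|/|\mc V|$ for its \emph{density}. The symbol $\sd$ denotes symmetric difference. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. Throughout, $n$ is assumed large.

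\section{The Linear Threshold Model and its pinned version}\label{sec:model}

Fix $D\ge2$. For each $n$ we are given in-degrees $\delta_i$, out-degrees $\kappa_i$ and a deterministic initial configuration $\sigma$ such that
\begin{equation}\label{ass}
0\le\delta_i\le D,\qquad 2\le\kappa_i\le D,\qquad \sum_i\delta_i=\sum_i\kappa_i=l,\qquad x(\sigma)\to\xi\in(0,1).
\end{equation}
Node $i$ owns $\kappa_i$ out-stubs and $\delta_i$ in-stubs. The wiring is a uniformly random bijection $\pi$ from out-stubs to in-stubs. The \emph{head} $h(e)$ of an out-stub $e$ is the owner of $\pi(e)$. Loops and parallel links are allowed, as in \cite{CRF}. The integer thresholds $\rho_i=\lceil\Theta_i\kappa_i\rceil$ are uniform on $\{1,\dots,\kappa_i\}$ and independent of each other and of $\pi$. The LTM is
\[
Z(t)=T^t\sigma,\qquad Ty=\{i:\text{ at least $\rho_i$ out-stubs of $i$ have their head in }y\},
\]
and $z(t)=\#Z(t)/n$. An \emph{equilibrium} is a fixed point of $T$. We set
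\[
\Delta(y)=|Ty|-|y|,\qquad \nu_n^2=\sum_i\delta_i(\delta_i-1),\qquad \tau_n=l/\nu_n .
\]
Since $\sum_i\delta_i^2\ge l^2/n\ge2l$, we have $l\le\nu_n^2\le Dl$. Hence $\nu_n$ and $\tau_n$ are both of order $\sqrt n$.

A \emph{pinning} is a pair $F=(F_0,F_1)$ of disjoint sets of nodes, to be held in states $0$ and $1$ respectively. Let
\[
T_Fy=(Ty\cup F_1)\setminus F_0,\qquad \alpha_F=|F_1|/\nu_n,\qquad\beta_F=|F_0|/\nu_n,
\]
and let $\Eq(F)$ be the set of fixed points of $T_F$.

\begin{lemma}\label{lem:mono}
The set $\Eq(F)$ is never empty. If $w\in\Eq(F')$, $F_0\supseteq F_0'$ and $F_1\subseteq F_1'$, then $T_F^tw$ decreases to an element of $\Eq(F)$. If both inclusions are reversed, it increases to one.
\end{lemma}
\begin{proof}
The map $T_F$ preserves inclusion. So $T_F^ty$ is monotone, and eventually constant, whenever $T_Fy$ and $y$ are nested. This applies to $y=\emptyset$. It also applies to $w$, since $T_Fw\subseteq T_{F'}w=w$ in the first case and $T_Fw\supseteq w$ in the second.
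\end{proof}

A monotone sequence $(T_F^tw)_{t\ge0}$ with $w\in\Eq(F')$ is called a \emph{relaxation from $F'$ under $F$}. This includes the constant sequences obtained for $F=F'$.

\section{A random differential equation for the fraction of adopters}\label{sec:ode}

\subsection{The equation}

To guess the limit, give the out-stubs independent uniform marks $U_e\in[0,1]$, and pretend that the stubs pointing to adopters are those with $U_e\le x$. Let $U_i^*$ be the $\rho_i$-th smallest mark of node $i$. One update would then change the weight of the adopters by
\begin{equation}\label{Gn}
G_n(x)=\sum_i\Big(\delta_i\1\{U_i^*\le x\}-\sum_{e\text{ of }i}\1\{U_e\le x\}\Big).
\end{equation}

\begin{lemma}\label{lem:donsker}
The process $G_n/\nu_n$ converges in distribution to a standard Brownian bridge $B$ on $[0,1]$.
\end{lemma}
\begin{proof}
As $\rho_i$ is uniform, the stub carrying $U_i^*$ is uniform among the out-stubs of $i$, independently of all the marks. Condition on these selected stubs. Put $c_e=\delta_i-1$ for the selected stub of $i$ and $c_e=-1$ for its other stubs. Then
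\[
\sum_ec_e=0,\qquad \sum_ec_e^2=\sum_i\big((\delta_i-1)^2+\kappa_i-1\big)=\nu_n^2,\qquad G_n(x)=\sum_ec_e(\1\{U_e\le x\}-x).
\]
The coefficients take at most $D+1$ values. Along any subsequence on which their frequencies converge, apply Donsker's theorem to the stubs of each value. The limit of $G_n/\nu_n$ is a linear combination of independent bridges whose squared coefficients sum to one.
\end{proof}

This suggests that one step changes the density by about $B(x)/\tau_n$, which leads to
\begin{equation}\label{ode}
\dot X(s)=B(X(s)).
\end{equation}
When $B(x_0)\ne0$, let $X_{x_0}$ be the solution started at $x_0$ and held constant if it reaches a zero of $B$. Until then it is determined by $\int_{x_0}^{X_{x_0}(s)}du/B(u)=s$. Its limit $X_{x_0}(\infty)$ is the first zero to the right of $x_0$ if $B(x_0)>0$, and the first zero to the left if $B(x_0)<0$.

\subsection{Long-run behavior}

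Write $B(x)=(1-x)W(x/(1-x))$ for a Brownian motion $W$. Classical properties of $W$ \cite{MP} show that almost surely:
\begin{itemize}
\item[(P1)] $B(\xi)\neq0$;
\item[(P2)] $B$ has unbounded variation on every interval;
\item[(P3)] every neighborhood of every zero of $B$ contains points $x_1<x_2$ with $B(x_1)>0>B(x_2)$.
\end{itemize}
For (P3), the first zeros after rational times are dense in the zero set, and by the strong Markov property the sign changes infinitely often just after each of them.

\begin{lemma}\label{lem:arcsine}
Let $A$ have the arcsine density $1/(\pi\sqrt{a(1-a)})$ on $(0,1)$, and let $S$ be an independent uniform sign. Then
\begin{equation}\label{arcsine}
\frac{X_\xi(\infty)}{1-X_\xi(\infty)}\overset{d}{=}\frac{\xi}{1-\xi}\,A^{S},\qquad \E X_\xi(\infty)=\frac{1+\sqrt\xi-\sqrt{1-\xi}}2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $u=\xi/(1-\xi)$. By L\'evy's arcsine law, the last zero of $W$ before $u$ is distributed as $uA$. By time inversion, the first zero after $u$ is distributed as $u/A$. The sign of $W(u)$ is uniform and independent of the zero set, which gives the first identity. The first zero of $B$ after $\xi$ has mean $\E[u/(u+A)]=u/\sqrt{u(u+1)}=\sqrt\xi$. By the symmetry $x\mapsto1-x$, the last zero before $\xi$ has mean $1-\sqrt{1-\xi}$.
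\end{proof}

\section{Approximation results for the configuration model ensemble}\label{sec:approx}

The proof has three steps. First, we show that along all relaxations in a large family, $\Delta(y)$ is essentially one and the same function of the density of $y$. Second, we show that after a short transient the LTM, which need not be monotone in time, contains any suitable relaxation of lower density, apart from very few nodes. Third, we construct such relaxations and absorb the exceptional nodes into the pinning.

\subsection{The LTM along monotone trajectories}

Put $M=\lceil n^{2/3}\rceil$ and $L=n^{1/12}$. List the nodes of positive in-degree, of which there are at least $l/D$, in increasing order. A pinning is \emph{standard} if $F_1$ consists of the first $a_1$ and $F_0$ of the last $a_0$ nodes of the list, with $0\le a_0,a_1\le M$. It is \emph{admissible} if it differs from a standard pinning at no more than $n^{1/20}$ nodes. There are $e^{o(L)}$ admissible pinnings. A relaxation is admissible if both its pinnings are.

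We also need a \emph{reference sequence} $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_n=\mc V$. To obtain $Y_{j+1}$, add to $Y_j$ the least node of $TY_j\setminus Y_j$ or, if that set is empty, the least node outside $Y_j$. Define
\[
B_n(x)=\Delta(Y_j)/\nu_n,\qquad j=\max\{j':x(Y_{j'})\le x\}.
\]
Relaxations and the reference sequence (continued by $\mc V$) share three features. They are monotone. They start from a fixed point of a pinned map, as $T\emptyset=\emptyset$. And they obey a rule $y_{t+1}=\Gamma(y_t,Ty_t)$ in which $\Gamma$ does not depend on $(\pi,\rho)$.

The \emph{profile} of a pair of configurations $(y,y')$ consists of the vector $\rho$ and the labels
\[
\big(\1\{h(e)\in y\},\1\{h(e)\in y'\}\big)
\]
of all out-stubs $e$. Its \emph{type} is the empirical distribution of the $l$ labels. The profile determines $Ty$ and $Ty'$. Its type determines the weights of $y\cap y'$, $y\setminus y'$ and $y'\setminus y$. For a distribution $\mu$ on $\{0,1\}^2$, let $\P_\mu$ be the law of a profile with independent uniform thresholds and independent labels of law $\mu$.

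\begin{lemma}\label{lem:count}
Fix pinnings $F,F'$ and a rule $\Gamma$. Let $\mc B$ be a set of profiles such that, for every $\mu$,
\[
\P_\mu(\text{the profile has type $\mu$ and lies in }\mc B)\le\theta .
\]
Let $N$ count the pairs $(w,w')\in\Eq(F)\times\Eq(F')$ for which the sequence $y_0=w$, $y_{t+1}=\Gamma(y_t,Ty_t)$ is monotone and the profile of $(y_t,w')$ lies in $\mc B$ for some $t$. Then $\E N\le(l+1)^{12}\theta$. In particular,
\begin{equation}\label{second}
\E\big[(\#\Eq(F))^2\big]\le(l+1)^{12}.
\end{equation}
\end{lemma}
\begin{proof}
Take a network $(\pi,\rho)$ and a pair counted by $N$. Divide the nodes into four classes by membership in $w$ and $w'$, and let $m$ be the vector of class weights. Order the nodes first by class, then by the time at which they change state along $(y_t)$, with those that never do last, and then by index. Number the in-stubs $1,\dots,l$ accordingly, keeping a fixed order within each node. The classes occupy four consecutive blocks determined by $m$.

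Let $\tilde\pi(e)$ be the number of $\pi(e)$, and let $S(y)$ be the set of numbers of the in-stubs of $y$. For $S\subseteq\{1,\dots,l\}$, let $\tilde TS$ be the set of nodes $i$ having at least $\rho_i$ out-stubs $e$ with $\tilde\pi(e)\in S$. Then $Ty=\tilde TS(y)$. The sets $S(w)$ and $S(w')$ are unions of blocks. By monotonicity, $S(y_t)\sd S(w)$ is a union of initial segments of the blocks.

We claim that $(m,\tilde\pi,\rho)$ determines $(\pi,w,w')$. From $m$ we know $S(w)$ and $S(w')$, hence $Tw$ and $Tw'$, hence $w=T_Fw$ and $w'=T_{F'}w'$. If $y_t$ is known, then so are the lengths of the four initial segments. This gives $S(y_t)$, then $Ty_t$, then $y_{t+1}$. We thus recover the whole sequence, the numbering, and finally $\pi$.

There are as many possible pairs $(\tilde\pi,\rho)$ as networks $(\pi,\rho)$, and all networks are equally likely. Therefore
\[
\E N\le\sum_m\sum_{(S,S')}\P\Big(\big(\rho,\,(\1\{\tilde\pi(e)\in S\},\1\{\tilde\pi(e)\in S'\})_e\big)\in\mc B\Big),
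\]
where now $(\tilde\pi,\rho)$ is uniform, and $(S,S')$ runs over the at most $(l+1)^4$ possible values of $(S(y_t),S(w'))$ for the given $m$. There are at most $(l+1)^4$ vectors $m$.

For fixed $(S,S')$ the labels are a uniform arrangement of some fixed type $\mu$. The profile thus has law $\P_\mu$ conditioned on having type $\mu$. This is a most likely type under $\P_\mu$, so its probability is at least $(l+1)^{-4}$. Each term is therefore at most $(l+1)^4\theta$. For \eqref{second}, take $F'=F$, $\Gamma(y,\cdot)=y$, and let $\mc B$ contain every profile.
\end{proof}

\begin{lemma}\label{lem:bridge}
The process $B_n$ converges in distribution to $B$.
\end{lemma}
\begin{proof}
Number the in-stubs in the order in which their owners join the reference sequence, and define $\tilde\pi$ and $\tilde T$ as above. Then $TY_j=\tilde T\{1,\dots,|Y_j|\}$, so $(\tilde\pi,\rho)$ determines the sequence step by step, and hence $\pi$. For every fixed $\rho$ the map $\pi\mapsto\tilde\pi$ is thus a bijection. So $\tilde\pi$ is uniform and independent of $\rho$, and we may realize it as the ranks of the marks $U_e$.

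Then $\Delta(Y_j)$ is the value of $G_n$ at the $|Y_j|$-th smallest mark, or at $0$ if $|Y_j|=0$. By the Glivenko--Cantelli theorem, $B_n$ is $G_n/\nu_n$ composed with a map tending uniformly to the identity in probability. Lemma~\ref{lem:donsker} concludes the proof.
\end{proof}

\begin{lemma}\label{lem:typical}
W.o.p.\ the following holds for every member $y$ of an admissible relaxation or of the reference sequence, every $w'\in\Eq(F')$ with $F'$ standard, and every set $H$ that is one of the two parts of an admissible pinning. With $x=x(y)$, $u=x(y\setminus w')$ and $v=x(w'\setminus y)$,
\begin{gather}
|\Delta(y)|\le\sqrt{nL},\qquad|\#Ty-nx|\le\sqrt{nL},\qquad\big||Ty\cap H|-x|H|\big|\le\sqrt{ML},\label{typ-a}\\
|Ty\setminus Tw'|\le l\,(u-uv/D)+\sqrt{nL},\label{typ-b}\\
|\Delta(y)-\Delta(w')|\le\sqrt{nL(u+v)}+L,\label{typ-c}\\
\big|\{i\in Ty:\ i\text{ has an out-neighbor outside }y\}\big|\ge l\,x(1-x)-\sqrt{nL}.\label{typ-d}
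\end{gather}
\end{lemma}
\begin{proof}
Each inequality is a property of the profile of $(y,w')$. Fix a type $\mu$, and with it $x,u,v$. Under $\P_\mu$ the nodes are independent, and $\P_\mu(i\in Ty)=x$. If $N_{10}$ and $N_{01}$ count the stubs of $i$ labeled $(1,0)$ and $(0,1)$, then
\[
\P_\mu(i\in Ty\setminus Tw')=\frac{\E(N_{10}-N_{01})_+}{\kappa_i}=u-\frac{\E\min(N_{10},N_{01})}{\kappa_i}\le u-\frac{uv}D .
\]
The last step uses $\kappa_i\ge2$: the first two stubs carry these two labels with probability at least $uv$. Also, $i$ belongs to the set in \eqref{typ-d} with probability $x-x^{\kappa_i}\ge x(1-x)$. Since $\#H=O(M)$, Hoeffding's inequality bounds the probability of each deviation excluded in \eqref{typ-a}, \eqref{typ-b} and \eqref{typ-d} by $2e^{-cL}$, where $c=c(D)>0$.

For \eqref{typ-c}, the sum $\sum_i\delta_i(\1\{i\in Ty\}-\1\{i\in Tw'\})$ has mean $l(u-v)$ and variance at most $D^2n(u+v)$. Bernstein's inequality gives a bound of the same form. Now apply Lemma~\ref{lem:count} and sum over the $e^{o(L)}$ choices of the pinnings, the rule and $H$.
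\end{proof}

\begin{proposition}\label{prop:drift}
W.o.p., every member $y$ of every admissible relaxation under any pinning $F$ satisfies, with $x=x(y)$,
\begin{gather}
\tau_n\big(x(T_Fy)-x\big)=B_n(x)+\alpha_F(1-x)-\beta_Fx+O(n^{-1/48}),\label{drift}\\
|x(T_Fy)-x|+|\#y/n-x|=O(n^{-1/3}).\label{small}
\end{gather}
The implied constants depend only on $D$.
\end{proposition}
\begin{proof}
Work on the event of Lemma~\ref{lem:typical}, and note that $\sqrt{nL}=o(M)$. By \eqref{typ-a},
\begin{equation}\label{gain}
\begin{split}
|T_Fy|-|y|&=\Delta(y)+|F_1\setminus Ty|-|F_0\cap Ty|\\
&=\Delta(y)+(1-x)|F_1|-x|F_0|+O(n^{3/8}).
\end{split}
\end{equation}
This is $O(M)$, and also $\#T_Fy=nx+O(M)$. Every member of a relaxation is the image of its predecessor, or of itself, under one of the two pinned maps. This proves \eqref{small}. It remains to prove $\Delta(y)=\nu_nB_n(x)+O(n^{23/48})$.

\emph{All sets $y$ of Lemma~\ref{lem:typical} satisfy $|y\sd Ty|=O(M)$.} In a relaxation $y$ and $T_Fy$ are nested, so this follows from \eqref{gain}. In the reference sequence, $|Y_j\setminus TY_j|$ can increase only at a step where $TY_j\subseteq Y_j$. It then equals $-\Delta(Y_j)$ and increases by at most $D$. So it never exceeds $\sqrt{nL}+D$. Finally, $|TY_j\setminus Y_j|=\Delta(Y_j)+|Y_j\setminus TY_j|$.

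\emph{Standard pinnings have fixed points near every density.} Let $F'$ be standard with $a_0+a_1=M$, and let $w'\in\Eq(F')$. Applying \eqref{gain} to $w'$ gives
\[
x(w')=\frac{|F_1'|}{|F_0'|+|F_1'|}+O(\sqrt{nL}/M).
\]
The error is $O(n^{-1/8})$. As $a_1$ goes from $0$ to $M$, the ratio goes from $0$ to $1$ in steps $O(1/M)$. Given $y$, we can therefore choose such a $w'$ with $x(w')-x(y)=O(n^{-1/8})$.

\emph{Close densities imply close configurations.} For this pair, $u-v=O(n^{-1/8})$. The first step and \eqref{typ-b} give
\[
lu=|y\setminus w'|\le|Ty\setminus Tw'|+O(M)\le lu-luv/D+O(M).
\]
Hence $uv=O(n^{-1/3})$, so $\min(u,v)=O(n^{-1/6})$ and $u+v=O(n^{-1/8})$. By \eqref{typ-c}, $\Delta(y)-\Delta(w')=O(n^{23/48})$. The same argument applies, with the same $w'$, to the set $Y_j$ defining $B_n(x)$, whose density is within $D/l$ of $x$. Thus $\Delta(y)-\Delta(Y_j)=O(n^{23/48})$.
\end{proof}

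\subsection{The LTM during the initial transient}

Put $t_0=\lceil\log^2n\rceil$, $q=\lceil n^{1/50}\rceil$ and $K=n^{1/40}$. For $R\subseteq\mc V$, define
\[
Z^R(0)=\sigma\setminus R,\qquad Z^R(t+1)=TZ^R(t)\setminus R .
\]
These sets decrease as $R$ grows. They do not depend on the thresholds of $R$ or on the heads of its out-stubs.

\begin{lemma}\label{lem:walk}
Fix $\eta>0$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, if $\#R\le2q$, $t\le t_0$ and $Q$ is a set of at least $q$ out-stubs of $R$, then with probability at least $1-e^{-cq}$ a fraction at least $\xi-\eta$ of the stubs in $Q$ have their head in $Z^R(t)$.
\item[(ii)] W.o.p., $z(t)\ge\xi-\eta$ for all $1\le t\le t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be an event prescribing $\pi$ on some out-stubs of a set $R$. Let $e_1,\dots,e_m$ be distinct out-stubs of $R$ on which $\pi$ is not prescribed. We claim that, if $\#R+\sum_jt_j\le K$, then
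\begin{equation}\label{walk}
\P\big(h(e_j)\notin Z^R(t_j)\text{ for all }j\mid\chi\big)\le\prod_j\big(1-x(\sigma)+(t_j+1)\eps\big),\qquad\eps=2DK/l .
\end{equation}
We use induction on $\sum_j(t_j+1)$, the case $m=0$ being trivial. Reveal $\pi(e_1)$ and add it to $\chi$. It is uniform on the unused in-stubs, and at most $DK$ have been used. Let $i=h(e_1)$.

If $t_1=0$, then $i\notin\sigma\setminus R$ with probability at most $1-x(\sigma)+\eps$, and we apply the induction hypothesis to $e_2,\dots,e_m$.

Let $t_1\ge1$. With probability at most $\eps$ we have $i\in R$, and then we discard $e_1$. Otherwise put $R'=R\cup\{i\}$. The event in \eqref{walk} implies that $h(e_j)\notin Z^{R'}(t_j)$ for $j\ge2$, and that fewer than $\rho_i$ stubs of $i$ have their head in $Z^{R'}(t_1-1)$. The threshold $\rho_i$ is independent of $\pi$ and $Z^{R'}$. Averaging over it replaces the indicator of the last condition by
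\[
\frac1{\kappa_i}\sum_{e\text{ of }i}\1\{h(e)\notin Z^{R'}(t_1-1)\}.
\]
The induction hypothesis applies with $(R',e,t_1-1)$ in place of $(R,e_1,t_1)$. Adding the two cases proves \eqref{walk}.

In (i) we have $\#R+t_0\#Q\le K$. So the indicators $I_e=\1\{h(e)\notin Z^R(t)\}$ satisfy $\E\prod_{e\in Q'}I_e\le a^{\#Q'}$ for every $Q'\subseteq Q$, where $a=1-\xi+o(1)$. As in \cite{PS}, expanding $\prod_e(1+(\exp(\lambda)-1)I_e)$ shows that $\E\exp(\lambda\sum_eI_e)$ is at most its value for a $\mathrm{Bin}(\#Q,a)$ variable, for all $\lambda\ge0$. The Chernoff bound gives (i).

For (ii), let $R$ be any set of at most $2q$ nodes. If $R\cap Z(t)=\emptyset$, then each $i\in R$ has fewer than $\rho_i$ stubs with head in $Z^R(t-1)$. Averaging over the thresholds of $R$ and using \eqref{walk} gives $\P(R\cap Z(t)=\emptyset)\le a^{\#R}$. Split $\mc V$ into groups of between $q$ and $2q$ nodes, and apply the same Chernoff bound to each group and each $t$.
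\end{proof}

\begin{proposition}\label{prop:capture}
Fix $\eta>0$. W.o.p., for every standard pinning $F$ and every $w\in\Eq(F)$ with $\eta\le x(w)\le\xi-3\eta$,
\[
\#\big(T_{(F_0,\emptyset)}^{\,t_0}w\setminus Z(t_0)\big)\le n^{1/20}.
\]
\end{proposition}
\begin{proof}
There are at most $n^2$ standard pinnings, so we may fix $F$. Fix also an integer $p\ge1$. Let $R_0=\{1,\dots,q\}$ and let $Q_0$ be its set of out-stubs. Let $\mc D$ be the event that, for some $t\le t_0$ and some $R\supseteq R_0$ with $\#(R\setminus R_0)\le pt_0$, less than a fraction $\xi-\eta$ of $Q_0$ has its head in $Z^R(t)$. By Lemma~\ref{lem:walk}(i),
\[
\P(\mc D)\le n^{O(t_0)}e^{-cq}\le e^{-cq/2}.
\]

\emph{Conditioning on the fixed point.} For a configuration $w$ and a set $C$ of out-stubs, consider the event
\[
\mc A=\mc A(w,C)=\big\{w\in\Eq(F),\ C=\{e:h(e)\in w\}\big\}.
\]
Call the stubs in $C$ \emph{inner} and the other out-stubs \emph{outer}. Call $(w,C)$ \emph{regular} if
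\begin{itemize}
\item $\eta\le x(w)\le\xi-3\eta$;
\item the nodes of $w$ having an outer stub have total weight at least $\eta^2l/2$;
\item at most a fraction $\xi-2\eta$ of $Q_0$ is inner.
\end{itemize}
W.o.p.\ every $w\in\Eq(F)$ satisfying the first condition satisfies the other two. The second follows from \eqref{typ-d} and $|w\sd Tw|=O(M)$. The third follows from Lemma~\ref{lem:count} with $F'=F$ and $\Gamma(y,\cdot)=y$, where Hoeffding's inequality gives $\theta=e^{-2\eta^2q}$.

Fix a regular pair with $\P(\mc A)>0$, and write $\P_{\mc A}$ for the conditional law. Under it, $\pi$ is uniform among the bijections sending $C$ onto the in-stubs of $w$. The thresholds are independent of $\pi$ and of each other. If $i\in w$ has $k_i\ge1$ inner stubs, then $\rho_i$ is uniform on $\{1,\dots,k_i\}$, or on $\{1,\dots,\kappa_i\}$ when $i\in F_1$. In either case it takes each value with probability at most $1/k_i$.

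Define
\[
W^R(0)=w,\qquad W^R(t+1)=w\cap\big(TW^R(t)\cup R\big),\qquad E^R(t)=W^R(t)\setminus Z^R(t).
\]
The sets $W^R(t)$ and $E^R(t)$ increase with $R$, and do not depend on the thresholds of $R$ or on the heads of its out-stubs. On $\mc A$ we have $w\cap Ty=Ty\setminus F_0$ for all $y\subseteq w$. So the set to be bounded is $E^\emptyset(t_0)$.

\emph{A contraction estimate.} Let $\gamma=\eta^3/(4D)$ and $\eps'=2DK/(\eta l)$, and define
\[
b(0)=1,\qquad b(t)=(1-\gamma)b(t-1)+\eps' .
\]
Let $R\supseteq R_0$, and let $\chi$ prescribe $\pi$ on some inner stubs of $R\setminus R_0$. Let $e_1,\dots,e_m$ be distinct inner stubs of $R\setminus R_0$ on which $\pi$ is not prescribed. We claim that, if all $t_j\le t_0$ and $\#(R\setminus R_0)+\sum_jt_j\le pt_0$, then
\begin{equation}\label{contract}
\P_{\mc A}\big(h(e_j)\in E^R(t_j)\text{ for all }j\mid\chi\big)\le\prod_jb(t_j)+\Big(\sum_jt_j\Big)\P_{\mc A}(\mc D\mid\chi).
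\end{equation}
We again use induction on $\sum_j(t_j+1)$. If $t_1=0$, discard $e_1$. Otherwise reveal $\pi(e_1)$, let $i=h(e_1)\in w$, and write $\P'$ and $\E'$ for the law and expectation given $\mc A$, $\chi$ and $\pi(e_1)$. Since $\#R\le K$, we have $i\in R$ with probability at most $\eps'$, and then we discard $e_1$. If $i\notin R$ and $k_i=0$, then $i\notin W^R(t_1)$ and the event is impossible.

In the remaining case put $R'=R\cup\{i\}$. Let $N$ be the number of stubs of $i$ with head in $E^{R'}(t_1-1)$; all of them are inner. If $i$ has outer stubs, let $f$ be the first one and put $I=\1\{h(f)\in Z^{R'}(t_1-1)\}$. Otherwise put $I=0$.

For $i\in E^R(t_1)$ to hold, $\rho_i$ must exceed the number of stubs of $i$ with head in $Z^{R'}(t_1-1)$, and must be at most the number with head in $W^{R'}(t_1-1)$. As $h(f)\notin w$, this leaves at most
\[
(N-I)_+\le N(1-I/D)
\]
values for $\rho_i$. Let $\mc H_e$ be the event in \eqref{contract} with $(R',e,t_1-1)$ in place of $(R,e_1,t_1)$. Averaging over $\rho_i$ bounds the $\P'$-probability of the original event by
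\begin{equation}\label{avg}
\frac1{k_i}\sum_{e\text{ inner stub of }i}\E'\big[\1_{\mc H_e}(1-I/D)\big].
\end{equation}

Suppose that $f$ exists, and let $f'$ be any outer stub in $Q_0$. Exchanging $\pi(f)$ and $\pi(f')$ preserves $\P'$. It changes neither $Z^{R'}$ nor $\mc H_e$, because both stubs are outer and belong to $R'$. In \eqref{avg} we may therefore replace $I$ by the fraction of the outer stubs in $Q_0$ whose head is in $Z^{R'}(t_1-1)$. Outside $\mc D$, regularity makes this fraction at least $(\xi-\eta)-(\xi-2\eta)=\eta$. Thus
\[
\E'\big[\1_{\mc H_e}(1-I/D)\big]\le(1-\eta/D)\,\P'(\mc H_e)+\P'(\mc D).
\]
By regularity again, $i$ lies outside $R$ and has an outer stub with probability at least $(\eta^2l/2-2DK)/l\ge\eta^2/4$. Apply the induction hypothesis in every case and average over $\pi(e_1)$. The coefficient of $\prod_{j\ge2}b(t_j)$ is at most $\eps'+(1-\gamma)b(t_1-1)=b(t_1)$, and that of $\P_{\mc A}(\mc D\mid\chi)$ is at most $\sum_jt_j$. This proves \eqref{contract}.

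\emph{Summing over fixed points.} We have $b(t_0-1)\le(1-\gamma)^{t_0-1}+\eps'/\gamma=O(K/n)$. Suppose that $p$ given distinct nodes outside $R_0$ all lie in $E^\emptyset(t_0)$, and let $R$ consist of them and of $R_0$. Each of the $p$ nodes then has an inner stub with head in $E^\emptyset(t_0-1)\subseteq E^R(t_0-1)$. There are at most $D^p$ choices of these stubs. By \eqref{contract}, the $p$-th factorial moment of $\#(E^\emptyset(t_0)\setminus R_0)$ is at most $O(K^p)+n^{p+1}\P_{\mc A}(\mc D)$. Since $q=o(n^{1/20})$, Markov's inequality gives
\[
\P_{\mc A}\big(\#E^\emptyset(t_0)>n^{1/20}\big)\le O(n^{-p/40})+n^{p+1}\P_{\mc A}(\mc D).
\]
Multiply by $\P(\mc A)$ and sum over the regular pairs. The result is at most
\[
O(n^{-p/40})\,\E[\#\Eq(F)]+n^{p+1}\E[\#\Eq(F)\1_{\mc D}]=O(n^{12-p/40}),
\]
by \eqref{second} and the Cauchy--Schwarz inequality. As $p$ is arbitrary, the proof is complete.
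\end{proof}

The complement $\mc V\setminus Z(t)$ follows the LTM with thresholds $\kappa_i+1-\rho_i$, which have the same law. Apply the last two results to it, with the nodes listed in reverse order. We obtain that, w.o.p., $z(t)\le\xi+\eta$ for $1\le t\le t_0$, and
\begin{equation}\label{mirror}
\#\big(Z(t_0)\setminus T_{(\emptyset,F_1)}^{\,t_0}w\big)\le n^{1/20}
\end{equation}
for every standard $F$ and every $w\in\Eq(F)$ with $\xi+3\eta\le x(w)\le1-\eta$.

\subsection{The LTM at all times}\label{sec:all}

By Lemma~\ref{lem:bridge} and Skorokhod's representation theorem, we can place all the networks and $B$ on one probability space so that $B_n\to B$ uniformly, almost surely. By the Borel--Cantelli lemma, for each rational $\eta>0$ the statements proved above w.o.p.\ hold almost surely for all large $n$. Fix an outcome with these properties and with (P1)--(P3). The rest of the argument is deterministic.

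We repeatedly use the following \emph{barrier principle}. Consider admissible relaxations under pinnings $F$ with $\alpha_F,\beta_F$ bounded, and fix a point $\bar x$. If $B(\bar x)+\alpha_F(1-\bar x)-\beta_F\bar x$ is at most a negative constant, then for large $n$ no such relaxation starting at a density below $\bar x$ reaches a density $\ge\bar x$. Indeed, if $x(y)<\bar x\le x(T_Fy)$, then $x(y)=\bar x-o(1)$ by \eqref{small}, and \eqref{drift} makes the step negative, a contradiction. In the same way, a positive lower bound prevents crossing from above.

\begin{lemma}\label{lem:steer}
Let $\alpha,\beta\ge0$ and $f(x)=B(x)+\alpha(1-x)-\beta x$. Suppose that $0<x_1<x_2<1$ and $f(x_1)>0>f(x_2)$. Then for large $n$ there are a standard pinning $F$ and $w\in\Eq(F)$ with $x_1<x(w)<x_2$, such that $\alpha_F\to\alpha$ and $\beta_F\to\beta$. Moreover, $F_1=\emptyset$ if $\alpha=0$, and $F_0=\emptyset$ if $\beta=0$.
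\end{lemma}
\begin{proof}
Fix $x_*\in(x_1,x_2)$ and put $f_\lambda(x)=f(x)+\lambda(x_*-x)$. Choose $\Lambda$ so that $|f_\Lambda|\ge1$ outside $(x_1,x_2)$. For $0\le\lambda\le\Lambda$, let $F(\lambda)$ be the largest standard pinning with
\[
\alpha_{F(\lambda)}\le\alpha+\lambda x_*,\qquad\beta_{F(\lambda)}\le\beta+\lambda(1-x_*).
\]
As $\nu_n=o(M)$, these are equalities up to $D/\nu_n$. The right-hand side of \eqref{drift} for $F(\lambda)$ is therefore $f_\lambda(x)+o(1)$, uniformly.

Take any element of $\Eq(F(\Lambda))$. By \eqref{drift}, its density lies in $(x_1,x_2)$. Now decrease $\lambda$ to $0$, releasing the pinned nodes one at a time, and after each release relax to a new fixed point by Lemma~\ref{lem:mono}. Since $f_\lambda(x_1)\ge f(x_1)>0$ and $f_\lambda(x_2)\le f(x_2)<0$, the barrier principle keeps the density in $(x_1,x_2)$ throughout. Take $F=F(0)$.
\end{proof}

\begin{lemma}\label{lem:flow}
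For each $n$, let $(y_t)$ be an admissible relaxation under a pinning $F$. If $\alpha_F,\beta_F\to0$, $x(y_0)\to x_0$ and $B(x_0)\neq0$, then
\[
\sup_{t\ge0}\big|\#y_t/n-X_{x_0}(t/\tau_n)\big|\to0 .
\]
\end{lemma}
\begin{proof}
By \eqref{small} we may replace $\#y_t/n$ by $x(y_t)$. Let $\Psi(x)=\int_{x_0}^xdu/B(u)$. On a compact interval around $x_0$ free of zeros of $B$, \eqref{drift} shows that each step increases $\Psi(x(y_t))$ by $(1+o(1))/\tau_n$. So, for any $\eps>0$, we have $x(y_t)=X_{x_0}(t/\tau_n)+o(1)$ uniformly until the density comes within $\eps$ of $X_{x_0}(\infty)$. It cannot turn back, being monotone. By (P3), there is a point less than $\eps$ beyond $X_{x_0}(\infty)$ at which $B$ has the sign opposite to that of $B(x_0)$. By the barrier principle the density never crosses that point.
\end{proof}

We can now combine Propositions~\ref{prop:drift} and~\ref{prop:capture}.

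\begin{theorem}\label{thm:main}
Consider the LTM on the directed configuration model with independent uniform thresholds, under assumption \eqref{ass}. The networks can be coupled with a standard Brownian bridge $B$ so that, almost surely as $n\to\infty$:
\begin{enumerate}
\item[(i)] the set $\{\#w/n:\ Tw=w\}$ converges in Hausdorff distance to $\{x\in[0,1]:B(x)=0\}$;
\item[(ii)] $\displaystyle\sup_{t\ge1}\big|z(t)-X_\xi(t/\tau_n)\big|\to0$, where $X_\xi$ is the solution of \eqref{ode} defined in Section~\ref{sec:ode}.
\end{enumerate}
In particular, whenever $t_n/\sqrt n\to\infty$, the fraction $z(t_n)$ converges in distribution to the variable $X_\xi(\infty)\in(0,1)$ of \eqref{arcsine}, and $\E z(t_n)\to(1+\sqrt\xi-\sqrt{1-\xi})/2$.
\end{theorem}
\begin{proof}
(i) By Proposition~\ref{prop:drift}, $B(x(w))=o(1)$ and $\#w/n=x(w)+o(1)$, uniformly over the equilibria $w$. So all their adoption fractions approach the zero set. Conversely, (P3) and Lemma~\ref{lem:steer} with $\alpha=\beta=0$ give, for large $n$, an equilibrium whose density lies in any prescribed neighborhood of any zero. Compactness of the zero set completes the argument.

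(ii) We prove the lower bound first. For $1\le t\le t_0$ it follows from Lemma~\ref{lem:walk}(ii), since $t_0/\tau_n\to0$. For later times, take $\eps>0$ so small that $B$ has no zero on $J=[\xi-\eps,\xi]\subset(0,1)$.

\emph{Case $B(\xi)>0$.} By (P2), $B(x)/x$ is not non-decreasing on $J$. So there are $x_1<x_2<\xi$ in $J$ and $\beta>0$ with
\[
B(x_1)-\beta x_1>0>B(x_2)-\beta x_2 .
\]
Lemma~\ref{lem:steer} gives a standard pinning $(F_0,\emptyset)$ and a fixed point $w$ of density in $(x_1,x_2)$. By Proposition~\ref{prop:capture} with $\eta$ small, the set $A=w\setminus Z(t_0)$ has at most $n^{1/20}$ nodes. Thus $(F_0\cup A,\emptyset)$ is admissible, and $|F_0\cup A|/\nu_n\to\beta$. It does not matter that $A$ depends on the network, because Proposition~\ref{prop:drift} covers all admissible pinnings at once.

Under this pinning, $w$ relaxes to a fixed point $w'\subseteq w\setminus A\subseteq Z(t_0)$. By the barrier principle, $x(w')>x_1$. Now release all the pins. The sequence $T^tw'$ is an admissible relaxation under the empty pinning, and $T^tw'\subseteq Z(t_0+t)$ for all $t\ge0$.

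\emph{Case $B(\xi)<0$.} Applying (P2) to $B(x)/(1-x)$, we find $x_1<x_2<\xi$ in $J$ and $\alpha>0$ with
\[
B(x_1)+\alpha(1-x_1)>0>B(x_2)+\alpha(1-x_2).
\]
Lemma~\ref{lem:steer} gives a standard pinning $(\emptyset,F_1)$ and a fixed point $w$ of density in $(x_1,x_2)$. By Proposition~\ref{prop:capture}, the set $A=T^{t_0}w\setminus Z(t_0)$ has at most $n^{1/20}$ nodes. So $y_t=T_{(A,\emptyset)}^tw$ is a decreasing admissible relaxation, under a pinning of weight $o(\nu_n)$. We have $y_{t_0}\subseteq T^{t_0}w\setminus A\subseteq Z(t_0)$, and therefore $y_t\subseteq Z(t)$ for all $t\ge t_0$.

In both cases, apply Lemma~\ref{lem:flow} along any subsequence on which the starting density converges to some $x_0\in J$. Since $t_0/\tau_n\to0$ and $X_{x_0}$ is Lipschitz, we obtain
\[
z(t)\ge X_{x_0}(t/\tau_n)-o(1)\qquad\text{uniformly in }t\ge t_0 .
\]
The solutions $X_{x_0}$ and $X_\xi$ are time shifts of each other, so
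\[
\sup_s|X_{x_0}(s)-X_\xi(s)|\le\|B\|_\infty\int_J\frac{du}{|B(u)|}.
\]
This tends to zero with $\eps$, which proves the lower bound.

The upper bound follows by the same argument with the two states interchanged. One takes $J=[\xi,\xi+\eps]$, uses \eqref{mirror} and its accompanying bound on $z(t)$, and pins the exceptional nodes in state $1$. Proposition~\ref{prop:drift} and Lemmas~\ref{lem:steer} and~\ref{lem:flow} already cover both directions, with the same $B$. The last assertions follow from (ii) and Lemma~\ref{lem:arcsine}.
\end{proof}

Some assumption on the out-degrees is necessary. If every $\kappa_i=1$, each agent simply copies another. Starting from a uniformly random set of about $\xi n$ adopters, one then has $\E z(t)=\xi+o(1)$ at all times. This differs from the mean in \eqref{arcsine} unless $\xi=1/2$.

\subsection{Extension to prescribed threshold statistics}

The ensemble $\mc C_{n,\boldsymbol p}$ of \cite{CRF} prescribes exactly the fraction $p_{d,k,r,s}$ of agents with in-degree $d$, out-degree $k$, threshold $r$ and initial state $s$. Only the wiring is random. Call finitely supported statistics $\boldsymbol p$ \emph{equidistributed} if they vanish unless $k\ge2$ and $1\le r\le k$, and do not depend on $r$ in that range. Then $\phi$ and $\psi$ in \eqref{rec} are exactly the identity. Put $p_{d,k,r}=\sum_sp_{d,k,r,s}$ and $m_2=\sum_{d,k,r}p_{d,k,r}\,d(d-1)$.

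\begin{theorem}\label{thm:exact}
Let $\boldsymbol p$ be equidistributed, with $0<\xi<1$, and let $n\to\infty$ through sizes for which $\mc C_{n,\boldsymbol p}$ is defined. Then parts (i) and (ii) of Theorem~\ref{thm:main} hold on $\mc C_{n,\boldsymbol p}$, with $B$ replaced by the continuous centered Gaussian process $\tilde B$ with covariance
\begin{equation}\label{cov}
\min(x,x')-xx'-\frac1{m_2}\sum_{d,k,r}p_{d,k,r}\,d^2\big(\varphi_{k,r}(x)-x\big)\big(\varphi_{k,r}(x')-x'\big).
\end{equation}
In particular, $\max_{1\le t\le t_n}|z(t)-\xi|\to0$ in probability, as the recursion \eqref{rec} predicts, if and only if $t_n=o(\sqrt n)$.
\end{theorem}
\begin{proof}
Up to relabeling the nodes, $\mc C_{n,\boldsymbol p}$ is the model of Section~\ref{sec:model} conditioned on the thresholds being equidistributed within each class $(d,k,s)$. This event has probability at least $n^{-C}$ for some $C$. Every statement proved w.o.p.\ therefore survives the conditioning. To repeat Section~\ref{sec:all}, we only need to identify the limit of $B_n$ and to check (P1)--(P3) for it.

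The bijection in Lemma~\ref{lem:bridge} is valid for each fixed $\rho$, so $B_n$ has the same limit as $G_n/\nu_n$. Given $\rho$, the summands in \eqref{Gn} are independent and have finitely many laws. The mean of a summand is $d\varphi_{k,r}(x)-kx$, and these means sum to zero. Thus $G_n/\nu_n$ is a linear combination of boundedly many empirical processes. It is tight by Donsker's theorem, and its limit is continuous and Gaussian. By the law of total covariance, passing from uniform to prescribed thresholds subtracts the covariance of the conditional means. As $\nu_n^2=nm_2$, this gives \eqref{cov}.

We show that $\tilde B$ and $B$ have equivalent laws, which transfers (P1)--(P3). Let $\mc H$ be the space of $g\in L^2[0,1]$ with $\int g=0$. Define a self-adjoint operator $\mc J$ of finite rank on $\mc H$ by
\[
\langle \mc Jg,g\rangle=\frac1{m_2}\sum_{d,k,r}p_{d,k,r}\,d^2\langle g,\varphi_{k,r}'\rangle^2 .
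\]
With $g_x=\1_{[0,x]}-x$, the covariances of $B$ and $\tilde B$ are $\langle g_x,g_{x'}\rangle$ and $\langle(\mathrm{Id}-\mc J)g_x,g_{x'}\rangle$ respectively. Let $U_{(1)}<\dots<U_{(k)}$ be uniform order statistics, so that $U_{(r)}$ has density $\varphi'_{k,r}$. The same variance decomposition gives
\[
m_2\langle(\mathrm{Id}-\mc J)g,g\rangle=\sum_{d,k,r}p_{d,k,r}\operatorname{Var}\Big(d\,g(U_{(r)})-\sum_{j=1}^kg(U_{(j)})\Big).
\]
Suppose that one of these variances vanishes, and pick $j\ne r$, which is possible as $k\ge2$. Given the other order statistics, $U_{(j)}$ is uniform between its neighbors, with $U_{(0)}=0$ and $U_{(k+1)}=1$. So $g$ is almost everywhere constant on almost every such interval. These intervals can be arbitrarily close to $(0,1)$, hence $g=0$.

The eigenvalues $\lambda_m$ of $\mc J$ therefore lie in $[0,1)$, and only finitely many are nonzero. In an orthonormal eigenbasis $(e_m)$ of $\mc H$, and with independent standard normal variables $N_m$,
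\[
B(x)\overset d=\sum_mN_m\int_0^xe_m,\qquad\tilde B(x)\overset d=\sum_m\sqrt{1-\lambda_m}\,N_m\int_0^xe_m
\]
as processes. The two expansions differ by positive factors in finitely many coefficients, so their laws are equivalent.

For the last assertion, $X_\xi$ is continuous, and $X_\xi(s)\ne\xi$ for every $s>0$ because $\tilde B(\xi)\ne0$.
\end{proof}

\section{Conclusion}

With uniform thresholds the mean-field recursion of \cite{CRF} is the identity, and the outcome of the LTM is decided by fluctuations. On directed configuration models with bounded degrees and out-degrees at least two, these fluctuations reduce to one random function of the fraction of adopters. Its zeros locate the equilibria, and its flow gives the dynamics at all times. For independent thresholds this function is a Brownian bridge, as in a fully mixed population, and the degrees affect only the unit of time. Our results concern adoption fractions. They do not count the equilibria, and they do not say whether the configuration itself stops changing. Unbounded degrees and undirected networks also remain open.

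\end{document}
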